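\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large\bfseries Finite length of descent sequences for convex functions and convergence of a derivative-free method for bound-constrained problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
We prove that the derivative-free line search method of Brilli, Cristofari, Liuzzi and Lucidi converges to a single solution on every solvable bound-constrained problem whose objective is convex and has a Lipschitz gradient. This follows from a general result: in $\R^n$, convexity can replace the Kurdyka--\L ojasiewicz inequality in the two standard abstract convergence theorems for descent methods, although convex functions need not satisfy that inequality. Hence cyclic coordinate gradient methods, proximal gradient methods with uniformly bounded variable metrics, Armijo methods with an angle condition, and direct search with sufficient decrease all generate paths of finite length on solvable convex problems. The proof rests on a new inequality for polygonal paths. For descent sequences with constant $\kappa$, it bounds the ratio of length to diameter by $\mathcal O(\kappa^{-2^{n-1}})$, and we show that the exponent $2^{n-1}$ is optimal.

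\bigskip
\noindent\textbf{MSC subject classifications.} 90C56. 90C25. 65K05. 52A40.

\section{Introduction}
We start from the problem
\begin{equation}\label{prob}
\min\ f(x)\quad\text{subject to}\quad l_i\le x_i\le u_i,\qquad i=1,\dots,n,
\end{equation}
where $-\infty\le l_i<u_i\le+\infty$ and $f$ is smooth but accessible only through its values.

Brilli, Cristofari, Liuzzi and Lucidi~\cite{BCLL} analyzed a coordinate line search method for~\eqref{prob}, derived from~\cite{LS}. They bounded by $\mathcal O(n^2\epsilon^{-2})$ the total number of iterations at which a criticality measure is at least $\epsilon$, and they studied active-set identification along convergent subsequences (see~\cite{LMZ} for identification by a model-based method). They left the convex case for future work. Their analysis does not say whether the iterates have a limit, even when $f$ is convex.

The same question arises for many methods that use derivatives, and there are two general ways to answer it. The first uses convexity, but ties the step to the gradient in an essentially fixed metric. Fej\'er monotonicity handles steepest descent~\cite{BGIS}, randomized coordinate methods~\cite{CP}, and variable metrics whose changes obey a summability condition~\cite{CV}. Self-contractedness gives finite length of gradient curves and of proximal gradient sequences~\cite{BD,DDDL,MP}; the length bounds extend to any fixed norm~\cite{ST} and to small relaxations of the definition~\cite{DDD}.

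The second way allows great freedom in the step, but requires the Kurdyka--\L ojasiewicz (KL) inequality. Absil, Mahony and Andrews~\cite{AMA} treat sequences satisfying the strong descent condition
\begin{equation}\label{strong}
F(x_k)-F(x_{k+1})\ge\kappa\|w_k\|\,\|x_{k+1}-x_k\|,\qquad w_k\in\partial F(x_k),
\end{equation}
for analytic $F$. Attouch, Bolte and Svaiter~\cite{ABS} treat KL functions and sequences satisfying
\begin{equation}\label{abs}
F(x_k)-F(x_{k+1})\ge a\|x_{k+1}-x_k\|^2,\qquad \dist(0,\partial F(x_{k+1}))\le b\|x_{k+1}-x_k\|.
\end{equation}
However, smooth convex functions can violate the KL inequality already in the plane~\cite{BDLM}. Moreover, convexity does not make every descent method converge: exact line search and exact block minimization can both fail to do so~\cite{BP}.

A cyclic sweep through the coordinates of a general convex function fits neither approach. For cyclic gradient steps, rates for the objective values are known~\cite{BT}, while the convergence results for the iterates that we know of need special structure~\cite{LT} or the KL inequality~\cite{BST}. We close this gap. To the best of our knowledge, the following results are new.

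\begin{itemize}
\item If $F$ is convex on $\R^n$ and has a minimizer, sequences satisfying~\eqref{strong} or~\eqref{abs} have finite length, whatever the values of the positive constants (Theorems~\ref{th:strong} and~\ref{th:memory}). We assume no KL inequality, no error bound, and no boundedness of the iterates or of the level sets. Corollary~\ref{cor} gives consequences for classical methods.

\item Under~\eqref{strong}, the length is at most $(64n^4/\kappa)^{2^{n-1}}$ times the diameter of the sequence. The exponent of $1/\kappa$ is optimal for every $n\ge2$ (Theorem~\ref{th:sharp}).

\item On convex problems, the method of~\cite{BCLL}, without any modification, converges to a solution. Its criticality measures are summable, so only $o(\epsilon^{-1})$ of them are at least $\epsilon$. Active-set identification holds along the whole sequence (Theorems~\ref{th:dfl} and~\ref{th:id}).
\end{itemize}

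\subsection{Notations}
We write $[l,u]$ for the feasible box, $e_i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm and $\partial F$ for the convex subdifferential. The \emph{length} of a sequence is $\sum_k\|x_{k+1}-x_k\|$; a sequence of finite length converges. For $y\in[l,u]$ and $d=\pm e_i$, the \emph{room} along $d$ is $r(y,d)=\sup\{t\ge0: y+td\in[l,u]\}$. The criticality measure of~\cite{BCLL} is
\[
\chi(x)=\max\{-\nabla f(x)^\top s:\ x+s\in[l,u],\ \|s\|\le1\}.
\]

Section~\ref{sec:alg} recalls the method. Section~\ref{sec:gen} contains the general theory and can be read on its own. Sections~\ref{sec:dfl} and~\ref{sec:id} apply it to problem~\eqref{prob}, and Section~\ref{sec:end} lists some remaining questions.

\section{The algorithm}\label{sec:alg}
Algorithms~\ref{alg} and~\ref{ls} restate the method of~\cite{BCLL}. Each iteration runs one line search per coordinate. A line search tests a trial step $\nu$ and, if the decrease is sufficient, expands it. The expansion terminates whenever $f$ is bounded below on $[l,u]$.

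\begin{algorithm}[ht]
\caption{Derivative-free method of~\cite{BCLL}}\label{alg}
\begin{algorithmic}[1]
\State choose $x_0\in[l,u]$, $\theta,\delta\in(0,1)$, $\gamma>0$, $c\in(0,1]$ and $\tilde\alpha_0^1,\dots,\tilde\alpha_0^n>0$
\For{$k=0,1,\dots$}
\State $\Delta_k=\max_i\tilde\alpha_k^i$, \ $y_k^1=x_k$
\For{$i=1,\dots,n$}
\State $\nu_k^i=\max\{\tilde\alpha_k^i,c\Delta_k\}$, \ $y_k^{i+1}=\texttt{search}(y_k^i,i,\nu_k^i)$, \ $\alpha_k^i=\|y_k^{i+1}-y_k^i\|$
\EndFor
\State $x_{k+1}=y_k^{n+1}$
\State for all $i$, let $\tilde\alpha_{k+1}^i=\max\{\alpha_k^i,\nu_k^i\}$ if $x_{k+1}\ne x_k$, and $\tilde\alpha_{k+1}^i=\theta\nu_k^i$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\texttt{search}(y,i,\nu)$}\label{ls}
\begin{algorithmic}[1]
\State let $d$ be the first of $-e_i,e_i$ with $\nu\le r(y,d)$ and $f(y+\nu d)\le f(y)-\gamma\nu^2$; if there is none, \textbf{return} $y$
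\State $\alpha=\nu$, \ $\omega=\min\{\alpha/\delta,r(y,d)\}$
\While{$\alpha<r(y,d)$ and $f(y+\omega d)\le f(y+\alpha d)-\gamma(\omega-\alpha)^2$}
\State $\alpha=\omega$, \ $\omega=\min\{\alpha/\delta,r(y,d)\}$
\EndWhile
\State \textbf{return} $y+\alpha d$
\end{algorithmic}
\end{algorithm}

\section{Convergence and worst-case length of descent sequences}\label{sec:gen}

\subsection{Geometric results}
Under~\eqref{strong}, convexity separates each iterate from the convex hull of the later ones by a margin proportional to the step. The next theorem shows that this is impossible along a path that is very long compared with its diameter.

\begin{theorem}\label{th:geo}
Let $x_0,\dots,x_m$ be arbitrary points of $\R^n$, with length $\Lambda$ and diameter $D$, and let
$h_k=\dist(x_k,\conv\{x_{k+1},\dots,x_m\})$. Then
\[
\sum_{k=0}^{m-1}h_k\le64n^4\,\Lambda^{1-\beta}D^{\beta},\qquad\text{where }\beta=2^{1-n}.
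\]
\end{theorem}

As in the mean-width argument of Manselli and Pucci~\cite{MP}, we follow the support function of the tail of the path. Their argument needs the hull of the tail to have a uniformly sharp corner at the current point, which is not available here. We replace averaging over directions by an induction on the dimension of the set of directions.

\begin{proof}
We may assume $\Lambda>0$. Note that $D\le\Lambda$. Let $Q=[-1,1]^n$. For a nonempty compact set $U\subseteq Q$, define
\[
\psi_k^U(x)=\max_{v\in U}\Big\{v^\top x-\max_{k\le j\le m}v^\top x_j\Big\},
\qquad
S(U)=\sum_{k=0}^{m-1}\big[\psi_{k+1}^U(x_k)-\psi_k^U(x_k)\big].
\]
Each $\psi_k^U$ is convex and $\sqrt n$-Lipschitz. Moreover, $\psi_k^U\le\psi_{k+1}^U$ and $\psi_m^U(x_m)=0$. Rearranging the sum gives
\begin{equation}\label{parts}
S(U)=-\psi_0^U(x_0)+\sum_{k=0}^{m-1}\big[\psi_{k+1}^U(x_k)-\psi_{k+1}^U(x_{k+1})\big].
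\end{equation}
Hence $0\le S(U)\le\sqrt n(D+\Lambda)\le2\sqrt n\Lambda$. When finitely many numbers increase, their maximum increases by at most the sum of the increments. Therefore
\begin{equation}\label{subadd}
S(U_1\cup\dots\cup U_p)\le S(U_1)+\dots+S(U_p).
\end{equation}

Call a \emph{$j$-slice} any subset of $Q$ obtained by fixing $n-j$ coordinates. Let $s_j\in[0,1]$ be the supremum of $S(U)/(2\sqrt n\Lambda)$ over all $j$-slices. For a single point $v$, the sum defining $S$ telescopes to $\max_k v^\top(x_k-x_m)\le\sqrt nD$. Thus $s_0\le D/\Lambda$.

Now let $U$ be a $j$-slice with $j\ge1$, and let $N\ge1$ be an integer. Cut each free coordinate into $N$ equal intervals. This divides $U$ into closed cells of diameter at most $2\sqrt n/N$. The union $\Sigma$ of their relative boundaries consists of $j(N+1)$ slices of dimension $j-1$. We claim that
\begin{equation}\label{lip}
\psi_k^U-\psi_k^\Sigma\ \text{ is nonnegative and $(2\sqrt n/N)$-Lipschitz.}
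\end{equation}
Nonnegativity follows from $\Sigma\subseteq U$. Fix $x$, and let $\varphi(v)$ be the concave function maximized in the definition of $\psi_k^U(x)$. Let $v$ maximize $\varphi$ over $U$, let $B$ be a cell containing $v$, and let $v'$ maximize $\varphi$ over $\Sigma$. If $v'\notin B$, the segment $[v,v']$ meets the relative boundary of $B$. By concavity, $\varphi\ge\varphi(v')$ on this segment. So $v'$ can always be chosen in $B$.

The vectors $v$ and $v'$ are subgradients at $x$ of $\psi_k^U$ and $\psi_k^\Sigma$, respectively. At almost every $x$ both functions are differentiable, and their gradients then differ by at most $2\sqrt n/N$. Since both functions are Lipschitz, \eqref{lip} follows.

Subtracting~\eqref{parts} for $\Sigma$ from~\eqref{parts} for $U$ and using~\eqref{lip}, we get $S(U)\le S(\Sigma)+2\sqrt n\Lambda/N$. With~\eqref{subadd}, this gives
\[
s_j\le\frac1N+n(N+1)s_{j-1}.
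\]
If $s_{j-1}>0$, take $N=\lceil s_{j-1}^{-1/2}\rceil$, so that $N+1\le3s_{j-1}^{-1/2}$. Otherwise let $N\to\infty$. In both cases $s_j\le4n\sqrt{s_{j-1}}$, and by induction
\begin{equation}\label{sj}
s_j\le16n^2(D/\Lambda)^{2^{-j}}.
\end{equation}

Finally, $\psi_k^Q(x_k)=0$. Also $\psi_{k+1}^Q(x_k)\ge h_k$, by separation and because $Q$ contains the unit ball. Hence $\sum_kh_k\le S(Q)$. By positive homogeneity in $v$, the maximum over $Q$ is attained at $0$ or on one of the $2n$ facets. Since $S(\{0\})=0$, \eqref{subadd} gives $S(Q)\le2n\cdot2\sqrt n\Lambda\,s_{n-1}$, and~\eqref{sj} completes the proof.
\end{proof}

Next we remove the need for a bound on the diameter. Given an infinite sequence $\{x_k\}$ and a point $z$, put
\[
\bar h_k=\dist\big(x_k,\conv\{z,x_{k+1},x_{k+2},\dots\}\big).
\]

\begin{proposition}\label{prop:scale}
For every $n$ and $\kappa>0$ there is a finite constant $\Gamma(n,\kappa)$ with the following property. If $\{x_k\}\subset\R^n$, $z\in\R^n$ and numbers $\sigma_k\ge0$ satisfy
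\[
\|x_{k+1}-x_k\|\le\sigma_k+\sigma_{k+1},\qquad \bar h_k\ge\kappa(2\sigma_{k+1}-\sigma_k)\qquad\forall k\ge0,
\]
then $\sum_{k\ge1}\sigma_k\le\Gamma(n,\kappa)(\|x_0-z\|+\sigma_0)$.
\end{proposition}

\begin{proof}
Translate so that $z=0$. Take any $R_0>\|x_0\|+\sigma_0$ and set $R_{k+1}=R_k+2\sigma_{k+1}$. By induction $\|x_k\|+\sigma_k\le R_k$, so the points $y_k=x_k/R_k$ lie in the unit ball. Fix $m$ and let $T=\sum_{k<m}\sigma_{k+1}/R_k$. Since $\{R_k\}$ is nondecreasing, $\sum_{k<m}\sigma_k/R_k\le T+1$.

For $j>k$, the point $R_ky_j$ lies on the segment $[0,x_j]$. Hence
\[
\sum_{k<m}\dist(y_k,\conv\{y_{k+1},\dots,y_m\})\ge\sum_{k<m}\frac{\bar h_k}{R_k}\ge\kappa(T-1).
\]
On the other hand,
\[
\|y_{k+1}-y_k\|\le\frac{\|x_{k+1}-x_k\|}{R_k}+\|x_{k+1}\|\Big(\frac1{R_k}-\frac1{R_{k+1}}\Big)\le\frac{\sigma_k+3\sigma_{k+1}}{R_k}.
\]
So $y_0,\dots,y_m$ has length at most $4T+1$ and diameter at most $2$. Theorem~\ref{th:geo} gives $\kappa(T-1)\le128n^4(4T+1)^{1-\beta}$. As $\beta>0$, this forces $T\le T^*$ for some $T^*$ depending only on $n$ and $\kappa$. Therefore
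\[
2\sum_{k=1}^m\sigma_k\le R_m=R_0\prod_{k<m}\Big(1+\frac{2\sigma_{k+1}}{R_k}\Big)\le R_0e^{2T^*}.
\]
Let $m\to\infty$ and $R_0\downarrow\|x_0\|+\sigma_0$.
\end{proof}

\subsection{Global convergence}
In this subsection, $F:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $z$ is a minimizer of $F$. Suppose that $\{F(x_k)\}$ is nonincreasing and $w_k\in\partial F(x_k)$. Every $y\in\conv\{z,x_{k+1},\dots\}$ satisfies $F(x_{k+1})\ge F(y)\ge F(x_k)-\|w_k\|\,\|y-x_k\|$. Hence
\begin{equation}\label{cut}
\|w_k\|\,\bar h_k\ge F(x_k)-F(x_{k+1}).
\end{equation}

\begin{theorem}\label{th:strong}
Let $\{x_k\}$ satisfy~\eqref{strong} with $\kappa>0$, and let $x_{k+1}=x_k$ whenever $w_k=0$. Then $\{x_k\}$ converges. Its length $\Lambda$ and its diameter $D$ satisfy
\[
\Lambda\le\Gamma(n,\kappa/2)\,\|x_0-z\|\qquad\text{and}\qquad\Lambda\le(64n^4/\kappa)^{2^{n-1}}D.
\]
\end{theorem}

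\begin{proof}
By~\eqref{cut}, $\bar h_k\ge\kappa\|x_{k+1}-x_k\|$. Proposition~\ref{prop:scale}, with $\sigma_0=0$ and $\sigma_{k+1}=\|x_{k+1}-x_k\|$, gives the first bound. For a finite initial part of the sequence, of length $\Lambda'$, we have $h_k\ge\bar h_k$. Theorem~\ref{th:geo} then gives $\kappa\Lambda'\le64n^4(\Lambda')^{1-\beta}D^\beta$, which yields the second bound.
\end{proof}

The second theorem contains~\eqref{abs} as the case $\sigma_k=\|x_k-x_{k-1}\|$, $k\ge1$. It also allows temporary increases of $F$, which we need for Algorithm~\ref{alg}. Two devices in the proof come from the KL literature: adding a variable to the objective, as in~\cite{OCBP}, and using the arithmetic--geometric mean inequality to absorb a shift of index, as in~\cite{ABS}.

\begin{theorem}\label{th:memory}
Let $a,b>0$ and $\sigma_k\ge0$. Suppose that, for all $k$ and all $j>k$,
\begin{gather}
\|x_{k+1}-x_k\|\le b\sigma_{k+1},\qquad\dist(0,\partial F(x_k))\le b\sigma_k,\label{A1}\\
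F(x_j)+a\sum_{t=k+1}^j\sigma_t^2\le F(x_k)+b\sigma_k^2.\label{A2}
\end{gather}
Then $\sum_k\sigma_k<\infty$, and $\{x_k\}$ has finite length and converges to a minimizer of $F$.
\end{theorem}

\begin{proof}
Define $\Phi_k=\sup_{j\ge k}\{F(x_j)+a\sum_{t=k+1}^j\sigma_t^2\}$. From this definition and~\eqref{A2},
\[
F(x_k)\le\Phi_k\le F(x_k)+b\sigma_k^2,\qquad\Phi_k-\Phi_{k+1}\ge a\sigma_{k+1}^2.
\]
Let $\rho_k=(\Phi_k-F(x_k))^{1/2}\le\sqrt b\,\sigma_k$ and $X_k=(x_k,\rho_k)\in\R^{n+1}$. The convex function $\tilde F(x,\rho)=F(x)+\rho^2$ is minimized at $(z,0)$, and $\tilde F(X_k)=\Phi_k$.

Put $B=b+2\sqrt b$. By~\eqref{A1}, $\tilde F$ has a subgradient at $X_k$ of norm at most $B\sigma_k$, and $\|X_{k+1}-X_k\|\le B(\sigma_k+\sigma_{k+1})$. Applying~\eqref{cut} to $\tilde F$ and $\{X_k\}$, we obtain
\[
B\sigma_k\bar h_k\ge a\sigma_{k+1}^2\ge a\sigma_k(2\sigma_{k+1}-\sigma_k).
\]
Thus $\bar h_k\ge(a/B)(2\sigma_{k+1}-\sigma_k)$. This also holds when $\sigma_k=0$, since the first inequality then forces $\sigma_{k+1}=0$. Proposition~\ref{prop:scale}, applied to the numbers $B\sigma_k$ with $\kappa=a/B^2$, gives $\sum_k\sigma_k<\infty$.

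By~\eqref{A1}, $\{x_k\}$ has finite length and $F(x_k)\le F(z)+b\sigma_k\|x_k-z\|$. Lower semicontinuity shows that the limit is a minimizer.
\end{proof}

\begin{corollary}\label{cor}
Let $f:\R^n\to\R$ be convex and differentiable. In each of the following cases, if the objective has a minimizer, then the iterates have finite length and converge.
\begin{itemize}
\item[(i)] \emph{Line search methods for $f$.} For some $c_1,c_2>0$, the steps $s_k=x_{k+1}-x_k$ satisfy
\[
-\nabla f(x_k)^\top s_k\ge c_1\|\nabla f(x_k)\|\,\|s_k\|,\qquad f(x_{k+1})\le f(x_k)+c_2\nabla f(x_k)^\top s_k,
\]
and $s_k=0$ when $\nabla f(x_k)=0$.

\item[(ii)] \emph{Cyclic block proximal gradient methods.} The objective is $F(x)=f(x)+\sum_{i=1}^p\varphi_i(x^i)$, with $p\ge1$ blocks and $\varphi_i$ proper, lower semicontinuous and convex. The gradient $\nabla f$ is $L$-Lipschitz, and $\nabla_if$ is $L_i$-Lipschitz in block $i$. Iteration $k$ updates the blocks in turn by
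\[
x_{k+1}^i=\operatorname*{argmin}_v\Big\{\nabla_if(y_k^i)^\top v+\tfrac12(v-x_k^i)^\top H_k^i(v-x_k^i)+\varphi_i(v)\Big\}.
\]
Here $y_k^i$ is the current point, and $H_k^i$ is any symmetric matrix with $(L_i/2+a)I\preceq H_k^i\preceq\bar LI$, for fixed $a,\bar L>0$.

\item[(iii)] \emph{Direct search for $f$}, with $\nabla f$ $L$-Lipschitz. Iteration $k$ polls unit directions $d$ from a finite set with cosine measure at least $\mu>0$. If some $d$ gives $f(x_k+\alpha_kd)\le f(x_k)-\gamma\alpha_k^2$, it moves to such a point and takes $\alpha_{k+1}\ge\alpha_k$. Otherwise $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$. Here $\alpha_0,\gamma>0$ and $\theta\in(0,1)$.
\end{itemize}
The limit is a minimizer in case (ii), and in the other cases whenever $\liminf_k\|\nabla f(x_k)\|=0$.
\end{corollary}

\begin{proof}
(i) Condition~\eqref{strong} holds with $\kappa=c_1c_2$.

(ii) We check~\eqref{abs} in the usual way~\cite{BST}. With $s^i=x_{k+1}^i-x_k^i$, optimality gives $-\nabla_if(y_k^i)-H_k^is^i\in\partial\varphi_i(x_{k+1}^i)$. By the subgradient inequality and the descent lemma, the update lowers $F$ by at least $(s^i)^\top H_k^is^i-L_i\|s^i\|^2/2\ge a\|s^i\|^2$. The vector with blocks $\nabla_if(x_{k+1})-\nabla_if(y_k^i)-H_k^is^i$ lies in $\partial F(x_{k+1})$ and has norm at most $(\sqrt pL+\bar L)\|x_{k+1}-x_k\|$. So Theorem~\ref{th:memory} applies.

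(iii) Since $f$ is bounded below, there are infinitely many unsuccessful iterations $k_0<k_1<\cdots$. At these, the descent lemma gives the standard bound $\|\nabla f(x_{k_j})\|\le(\gamma+L/2)\alpha_{k_j}/\mu$; see~\cite{KLT}. Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the length of the path from $x_{k_j}$ to $x_{k_{j+1}}$. Each nonzero step of this path has length at least $\theta\alpha_{k_j}$, so $f$ decreases along it by at least $\gamma\theta\alpha_{k_j}\sigma_{j+1}$. For the subsequence $\{x_{k_j}\}$, \eqref{cut} gives $\bar h_j\ge\gamma\theta\mu\,\sigma_{j+1}/(\gamma+L/2)$. Proposition~\ref{prop:scale} yields $\sum_j\sigma_j<\infty$.

The last assertion follows from Theorem~\ref{th:memory} and the continuity of $\nabla f$.
\end{proof}

Finite dimension is essential. Alternating projections are an instance of (ii), and in a Hilbert space they need not converge in norm~\cite{Hun}.

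\subsection{Worst-case length}
The repeated square roots in the proof of Theorem~\ref{th:geo} cannot be avoided. Our example winds around a slowly rising paraboloid, with a different period in each coordinate.

\begin{theorem}\label{th:sharp}
For every $n\ge2$ there is $\kappa_n>0$ with the following property. For every $\kappa\in(0,\kappa_n]$, there are a convex function on $\R^n$ with Lipschitz gradient and a nonconstant sequence that satisfy the hypotheses of Theorem~\ref{th:strong} and
\[
\Lambda\ge\frac1{6n}\Big(\frac{\kappa_n}{\kappa}\Big)^{2^{n-1}}D.
\]
\end{theorem}

\begin{proof}
Let $q\ge2$ be an even integer. Put $T_i=q^{2^i-1}$ for $0\le i\le n-1$, and $N_i=T_i/T_{i-1}=qT_{i-1}$ for $i\ge1$. For an integer $k\ge0$, let $b_i(k)=1$ if $(k\bmod T_i)>T_i/2$, and $b_i(k)=0$ otherwise. Define $a(k)\in\R^{n-1}$ by
\[
a_1(k)=2\dist(k,T_1\Z)+\sum_{i=1}^{n-1}2^{-i}b_i(k),\qquad
a_i(k)=\frac{\dist(k,T_i\Z)}{T_{i-1}}\quad(i\ge2).
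\]
Since $T_1=q$ is even, $\dist(k,T_1\Z)$ changes by exactly one at each step. Therefore
\begin{equation}\label{incr}
0\le a_i(k)\le2N_i,\qquad N_i|a_i(k+1)-a_i(k)|\le3q,\qquad N_1|a_1(k+1)-a_1(k)|\ge q.
\end{equation}

We claim that $\|a(j)-a(k)\|<2^{1-n}$ implies $j\equiv k\pmod{T_{n-1}}$. The first components are multiples of $2^{1-n}$, so they coincide. Their fractional parts show that $b_i(j)=b_i(k)$ for all $i$. Consequently,
\[
|(j\bmod T_i)-(k\bmod T_i)|=|\dist(j,T_i\Z)-\dist(k,T_i\Z)|<T_{i-1},\qquad i=1,\dots,n-1.
\]
If $j\equiv k\pmod{T_{i-1}}$, the left side is a multiple of $T_{i-1}$ and hence vanishes. As $T_0=1$, the claim follows by induction on $i$.

Let $m=T_{n-1}N_{n-1}^2$ and, for $0\le k\le m$, define
\begin{align*}
x_k&=\big(N_1a_1(k),\dots,N_{n-1}a_{n-1}(k),\ \|a(k)\|^2+k/T_{n-1}\big),\\
v_k&=\big(2a_1(k)/N_1,\dots,2a_{n-1}(k)/N_{n-1},\ -1\big).
\end{align*}
Set $x_k=x_m$ for $k>m$, and let $\mu=4^{1-n}$. The claim gives, for $k<j\le m$,
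\begin{equation}\label{sep}
v_k^\top(x_k-x_j)=\|a(j)-a(k)\|^2+(j-k)/T_{n-1}\ge\mu.
\end{equation}
From~\eqref{incr} we get $\|v_k\|\le4\sqrt n$, $D\le6nN_{n-1}^2$, and $q\le\|x_{k+1}-x_k\|\le15nq$ for $k<m$. In particular,
\begin{equation}\label{long}
\Lambda\ge qm=q^{2^{n-1}}N_{n-1}^2\ge q^{2^{n-1}}D/(6n).
\end{equation}

For $\eta>0$, consider
\[
F(x)=\sum_{k=0}^{m-1}\eta^k\max\{0,\ \mu+v_k^\top(x-x_k)\}^2.
\]
This function is convex and has a Lipschitz gradient. By~\eqref{sep}, its $k$th term vanishes, with its gradient, at every $x_j$ with $j>k$. Thus $x_m$ is a minimizer. Moreover, for $k<m$ and $\eta\to0$,
\[
\eta^{-k}\big(F(x_k)-F(x_{k+1})\big)\to\mu^2,\qquad\eta^{-k}\nabla F(x_k)\to2\mu v_k\ne0.
\]
For small $\eta$ we therefore have $F(x_k)-F(x_{k+1})\ge\mu\|\nabla F(x_k)\|/(16\sqrt n)>0$ for all $k<m$. So~\eqref{strong} holds with constant $2\kappa_n/q$, where $\kappa_n=\mu/(480n^{3/2})$. Given $\kappa\le\kappa_n$, take the largest even $q\le2\kappa_n/\kappa$. Then $q\ge\kappa_n/\kappa$, and~\eqref{long} gives the result.
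\end{proof}

It follows that the exponent $\beta$ in Theorem~\ref{th:geo} cannot be increased either.

\section{Convergence of the derivative-free method}\label{sec:dfl}
Algorithm~\ref{ls} does not try a direction whose room is smaller than the trial step. A variable with a large partial derivative can therefore wait close to a bound for many iterations. During that time, the subgradients of $f$ plus the indicator of the box are not of the order of the stepsize. For this reason we apply Theorem~\ref{th:memory} to a Moreau envelope.

\subsection{Assumptions and preliminary results}
The following assumption is in force from now on.

\begin{assumption}\label{ass}
The function $f$ is convex on $\R^n$, its gradient is $L$-Lipschitz on $\R^n$, and problem~\eqref{prob} has a solution.
\end{assumption}

The letter $C$ denotes constants that depend only on $n,L,\gamma,\theta,\delta,c$ and may change from line to line. Let $F$ equal $f$ on $[l,u]$ and $+\infty$ elsewhere, and let
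\[
M(x)=\min_{y\in[l,u]}\big\{f(y)+\tfrac12\|y-x\|^2\big\}.
\]
We use these standard facts~\cite{BC}. The function $M$ is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $F$. For every $w\in\partial F(x)$ we have $\|\nabla M(x)\|\le\|w\|$. Finally,
\begin{equation}\label{coco}
\|\nabla f(y)-\nabla f(x)\|^2\le2L\big[f(y)-f(x)-\nabla f(x)^\top(y-x)\big]\qquad\forall x,y.
\end{equation}

The next two lemmas are variants of estimates in~\cite{BCLL}. We prove them in the form we need.

\begin{lemma}\label{lem:step}
For all $k$ and $i$, we have $c\Delta_k\le\nu_k^i\le\Delta_k\le\Delta_{k+1}/\theta$ and $\alpha_k^i\le\Delta_{k+1}$. Moreover, for $j>k$,
\begin{equation}\label{sumD}
(1-\theta^2)\sum_{t=k+1}^j\Delta_t^2\le\Delta_k^2+c^{-2}\sum_{t=k}^{j-1}\|x_{t+1}-x_t\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By definition, $\nu_k^i\ge c\Delta_k$ and $\max_i\nu_k^i=\Delta_k$. If $x_{k+1}=x_k$, then $\Delta_{k+1}=\theta\Delta_k$. Otherwise some $\alpha_k^i$ is at least $c\Delta_k$, and
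\[
\Delta_{k+1}=\max\{\Delta_k,\alpha_k^1,\dots,\alpha_k^n\}\le\|x_{k+1}-x_k\|/c.
\]
This proves the first assertions. It also gives $\Delta_{t+1}^2\le\theta^2\Delta_t^2+c^{-2}\|x_{t+1}-x_t\|^2$ for all $t$, which sums to~\eqref{sumD}.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $y^+=\textup{\texttt{search}}(y,i,\nu)$, $\alpha=\|y^+-y\|$ and $\bar\gamma=\gamma\delta^2(1-\delta)^2$.
\begin{itemize}
\item[(i)] We have $f(y^+)\le f(y)-\bar\gamma\alpha^2$.
\item[(ii)] Let $d=\pm e_i$ and $r=r(y,d)$, and suppose that $\nu\le r$ or $\alpha>0$. Then $y^+=y+rd$, or
\[
-\nabla f(y)^\top d\le(\gamma+L)\min\big\{r,\ \max\{\nu,\alpha\}/\delta\big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\alpha>0$. If at most one expansion was accepted, then $\nu\ge\delta\alpha$, and the first test gives a decrease of at least $\gamma\delta^2\alpha^2$. Otherwise, the second-to-last accepted expansion went from $\delta\alpha'$ to some $\alpha'\ge\delta\alpha$. It gave a decrease of at least $\gamma(1-\delta)^2\delta^2\alpha^2$.

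(ii) Suppose that $y^+\ne y+rd$. If the search moved along $-d$, convexity gives $-\nabla f(y)^\top d<0$. In the remaining cases a test along $d$ failed, that is,
\[
f(y+\omega d)>f(y+\alpha d)-\gamma(\omega-\alpha)^2,
\]
where $\omega=\nu$ if $\alpha=0$ and $\omega=\min\{\alpha/\delta,r\}$ if $\alpha>0$. By the mean value theorem, $-\nabla f(y+td)^\top d<\gamma\omega$ for some $t\in(\alpha,\omega)$. Hence $-\nabla f(y)^\top d\le(\gamma+L)\omega$.
\end{proof}

Let $C_1=(\gamma+L)/(\theta\delta)+L\sqrt n$. For $k\ge1$, define the set of steep coordinate directions
\[
P_k=\{d\in\{\pm e_1,\dots,\pm e_n\}:\ -\nabla f(x_k)^\top d>C_1\Delta_k\}.
\]
It contains at most one direction per coordinate.

\begin{lemma}\label{lem:env}
Let $k\ge1$. For $d\in P_k$, write $r_d=r(x_k,d)$ and $q_d=-\nabla f(x_k)^\top d$. Then
\[
r_d\le\Delta_k/\theta,\qquad\|\nabla M(x_k)\|\le C\Delta_k,\qquad
f(x_k)-\sum_{d\in P_k}r_dq_d\le M(x_k)+C\Delta_k^2.
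\]
\end{lemma}

\begin{proof}
Let $d=\pm e_i\in P_k$, and consider the search on coordinate $i$ in iteration $k-1$. By Lemma~\ref{lem:step}, it has $\max\{\nu,\alpha\}\le\Delta_k/\theta$, and its starting point is within $\sqrt n\Delta_k$ of $x_k$. The inequality in Lemma~\ref{lem:ls}(ii) would give $q_d\le C_1\Delta_k$, so it fails. Thus either the search ended on the bound along $d$, or it did not move and its room was less than $\nu$. In both cases $r_d\le\Delta_k/\theta$.

The point $\hat x=x_k+\sum_{d\in P_k}r_dd$ is feasible, and $\|\hat x-x_k\|\le C\Delta_k$. A coordinate direction $d$ with positive room at $\hat x$ is not in $P_k$, so it satisfies $-\nabla f(\hat x)^\top d\le C\Delta_k$. Hence there is $w\in\partial F(\hat x)$ with $\|w\|\le C\Delta_k$. It follows that $\|\nabla M(x_k)\|\le\|w\|+\|x_k-\hat x\|\le C\Delta_k$. Finally,
\[
M(x_k)\ge\min_{y\in\R^n}\big\{f(\hat x)+w^\top(y-\hat x)+\tfrac12\|y-x_k\|^2\big\}\ge f(\hat x)-C\Delta_k^2,
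\]
and $f(\hat x)\ge f(x_k)-\sum_dr_dq_d$ by convexity.
\end{proof}

\subsection{Global convergence}
The sum $\sum_dr_dq_d$ is the decrease that the waiting variables could provide at $x_k$. To verify~\eqref{A2} for $M$, we show that little of it is lost while they wait.

\begin{proposition}\label{prop:desc}
There is $a>0$ such that $M(x_j)+a\sum_{t=k+1}^j\Delta_t^2\le M(x_k)+C\Delta_k^2$ for all $j>k\ge1$.
\end{proposition}

\begin{proof}
Fix $k$ and $j$, let $g=\nabla f(x_k)$, and keep the notation of Lemma~\ref{lem:env}. Number the line searches of iterations $k,\dots,j-1$ by $t=0,\dots,T-1$. Search $t$ goes from $z_t$ to $z_{t+1}$, so $z_0=x_k$ and $z_T=x_j$. Define
\[
\alpha_t=\|z_{t+1}-z_t\|,\qquad\lambda_t=\sum_{s<t}\alpha_s,\qquad
V=\sum_{t<T}\alpha_t^2,\qquad G_t=\max_{s\le t}\|\nabla f(z_s)-g\|.
\]
Steps within one iteration are orthogonal, so $V=\sum_{t=k}^{j-1}\|x_{t+1}-x_t\|^2$.

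For $d\in P_k$, let $t_d$ be the first search on the coordinate of $d$ that moves or has trial step at most $r_d$. Set $t_d=T$ if there is none. This coordinate is the same in $z_0,\dots,z_{t_d}$. Thus $r(z_{t_d},d)=r_d$, and
\[
p_d:=-\nabla f(z_{t_d})^\top d\ge q_d-G_{t_d}.
\]

\emph{Step 1: the decrease of $f$.} If $t_d<T$, then Lemma~\ref{lem:ls}(ii) applies to search $t_d$. If this search ends on the bound along $d$, then $\alpha_{t_d}=r_d$ and $f$ decreases by at least $p_dr_d-Lr_d^2/2$. Otherwise $p_dr_d\le(\gamma+L)r_d^2$, and $f$ decreases by at least $\bar\gamma\alpha_{t_d}^2$. In both cases the decrease is at least $\bar\gamma\alpha_{t_d}^2+p_dr_d-Cr_d^2$. Using Lemma~\ref{lem:ls}(i) for the other searches, we get, for all $t\le T$,
\begin{equation}\label{dec}
f(z_t)\le f(x_k)-\bar\gamma\sum_{s<t}\alpha_s^2-\sum_{d:\,t_d<t}r_d(q_d-G_{t_d})+C\Delta_k^2.
\end{equation}

\emph{Step 2: the variation of the gradient.} Write $z_t-x_k$ as a sum of positive multiples of coordinate directions, at most one per coordinate. The multiples add up to at most $\lambda_t$. A direction $d\in P_k$ can occur only if $t_d<t$, and by feasibility its multiple is at most $r_d$. Hence
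\[
-g^\top(z_t-x_k)\le C_1\Delta_k\lambda_t+\sum_{d:\,t_d<t}r_dq_d.
\]
When this and~\eqref{dec} are inserted in~\eqref{coco}, the terms $r_dq_d$ cancel, leaving
\[
\|\nabla f(z_t)-g\|^2\le C\Delta_k(\lambda_t+G_t+\Delta_k).
\]
The right side is nondecreasing in $t$, so it also bounds $G_t^2$. Since $C\Delta_kG_t\le G_t^2/2+C^2\Delta_k^2/2$, we obtain
\begin{equation}\label{G}
G_t^2\le C\Delta_k(\lambda_t+\Delta_k).
\end{equation}

\emph{Step 3: the steps taken while a variable waits.} Let $d\in P_k$, and let iteration $k'$ contain a search $s<t_d$. If $k'=k$, then $\Delta_{k'}\ge\theta r_d$ by Lemma~\ref{lem:env}. If $k'>k$, the trial step for the coordinate of $d$ in iteration $k'-1$ exceeded $r_d$, so again $\Delta_{k'}\ge\theta\Delta_{k'-1}\ge\theta r_d$. Therefore $\alpha_s=0$ or $\alpha_s\ge c\theta r_d$, and it follows that $r_d\lambda_{t_d}\le V/(c\theta)$. Together with~\eqref{G} and $r_d\le\Delta_k/\theta$, this gives
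\begin{equation}\label{loss}
r_dG_{t_d}\le C\Delta_k(\sqrt V+\Delta_k).
\end{equation}

\emph{Step 4: conclusion.} The point $\bar x=x_j+\sum_{d:\,t_d=T}r_dd$ is feasible and lies within $C\Delta_k$ of $x_j$. By the definition of $M$ and the descent lemma,
\[
M(x_j)\le f(\bar x)+C\Delta_k^2\le f(x_j)-\sum_{d:\,t_d=T}r_d(q_d-G_T)+C\Delta_k^2.
\]
Now use~\eqref{dec} with $t=T$ and~\eqref{loss}, and then Lemma~\ref{lem:env} and Young's inequality:
\[
M(x_j)\le f(x_k)-\sum_{d\in P_k}r_dq_d-\bar\gamma V+C\Delta_k(\sqrt V+\Delta_k)
\le M(x_k)-\frac{\bar\gamma}2V+C\Delta_k^2.
\]
By~\eqref{sumD}, the result holds with $a=\bar\gamma c^2(1-\theta^2)/2$.
\end{proof}

\begin{theorem}\label{th:dfl}
Under Assumption~\ref{ass}, and for any admissible parameters, Algorithm~\ref{alg} satisfies $\sum_k\Delta_k<\infty$. The sequence $\{x_k\}$ has finite length and converges to a solution $x^*$ of~\eqref{prob}. Moreover,
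\[
\sum_k\chi(x_k)<\infty,\qquad|\{k:\chi(x_k)\ge\epsilon\}|=o(\epsilon^{-1}),\qquad f(x_k)-f(x^*)=o(k^{-1}).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:step} gives $\|x_{k+1}-x_k\|\le\sqrt n\Delta_{k+1}$. By Lemma~\ref{lem:env} and Proposition~\ref{prop:desc}, Theorem~\ref{th:memory} applies to $M$ and $\{x_k\}_{k\ge1}$ with $\sigma_k=\Delta_k$. This proves the assertions on $\{\Delta_k\}$ and $\{x_k\}$.

Splitting a feasible displacement of norm at most one as in Step 2 above, we find, for $k\ge1$,
\[
\chi(x_k)\le C_1\sqrt n\Delta_k+\sum_{d\in P_k}r_dq_d\le\big(C_1\sqrt n+n\|\nabla f(x_k)\|/\theta\big)\Delta_k.
\]
The gradients are bounded because $\{x_k\}$ converges, so $\sum_k\chi(x_k)<\infty$. By dominated convergence,
\[
\epsilon\,|\{k:\chi(x_k)\ge\epsilon\}|\le\sum_k\min\{\chi(x_k),\epsilon\}\to0\qquad\text{as }\epsilon\to0.
\]
Once $\|x_k-x^*\|\le1$, convexity gives $f(x_k)-f(x^*)\le\chi(x_k)$. These gaps are thus summable. As they are nonincreasing, they are $o(k^{-1})$.
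\end{proof}

The $\mathcal O(\epsilon^{-1})$ bound of Dodangeh and Vicente~\cite{DV} for unconstrained direct search assumes that the initial level set stays within a bounded distance of the solution set. Theorem~\ref{th:dfl} needs no such assumption. On the other hand, its rates are asymptotic for each fixed problem, and we do not claim constants polynomial in $n$.

\section{Finite active-set identification}\label{sec:id}
Since the iterates have a limit, identification can be stated without passing to subsequences.

\begin{theorem}\label{th:id}
Let $x^*$ be the limit in Theorem~\ref{th:dfl}. For all sufficiently large $k$, we have $(x_k)_i=x_i^*$ whenever $\nabla_if(x^*)\ne0$, and $l_i<(x_k)_i<u_i$ whenever $l_i<x_i^*<u_i$. In particular, if strict complementarity holds at $x^*$, then $x_k$ and $x^*$ eventually have the same active constraints.
\end{theorem}

\begin{proof}
The statement on the free variables follows from $x_k\to x^*$. Let $\nabla_if(x^*)\ne0$, and choose $d=\pm e_i$ with $-\nabla f(x^*)^\top d>0$. Optimality gives $r(x^*,d)=0$.

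Since $y_k^i\to x^*$ and $\Delta_k\to0$, the inequality in Lemma~\ref{lem:ls}(ii) fails at $y_k^i$ for all large $k$. From then on, each search on coordinate $i$ either ends on the bound along $d$, or does not move and has a trial step larger than the room. The trial steps tend to zero, so the second alternative cannot persist with a fixed positive room. Hence the coordinate reaches $x_i^*$. Neither alternative moves it afterwards.
\end{proof}

\section{Conclusions}\label{sec:end}
For convex functions on $\R^n$ with a minimizer, the descent conditions normally combined with the KL inequality already force the iterates to have finite length. The reason is Theorem~\ref{th:geo}, an inequality valid for every polygonal path, whose exponent is optimal. It gives convergence of the whole sequence for cyclic, variable metric and direct-search methods. After an analysis of the variables that wait near a bound, it does the same for the derivative-free method of~\cite{BCLL}.

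Two quantitative questions remain. Theorem~\ref{th:sharp} concerns all sequences satisfying~\eqref{strong}, and a specific method, such as cyclic coordinate gradient descent, may admit a much smaller length bound. Also, Theorem~\ref{th:id} does not bound the iteration at which identification occurs.

\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013), 91--129.
\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{BT} A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.} 23 (2013), 2037--2060.
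\bibitem{BD} A. B\"ohm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. \emph{J. Convex Anal.} 29 (2022), 119--128.
\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.
\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195 (2022), 553--603.
\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146 (2014), 459--494.
\bibitem{BCLL} A. Brilli, A. Cristofari, G. Liuzzi and S. Lucidi. Complexity results and active-set identification of a derivative-free method for bound-constrained problems. arXiv:2402.10801, 2024.
\bibitem{BGIS} R. Burachik, L. M. Gra\~na Drummond, A. N. Iusem and B. F. Svaiter. Full convergence of the steepest descent method with inexact line searches. \emph{Optimization} 32 (1995), 137--146.
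\bibitem{CP} P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. \emph{SIAM J. Optim.} 25 (2015), 1221--1248.
\bibitem{CV} P. L. Combettes and B. C. V\~u. Variable metric forward--backward splitting with applications to monotone inclusions in duality. \emph{Optimization} 63 (2014), 1289--1318.
\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.} 25 (2015), 1211--1239.
\bibitem{DDD} A. Daniilidis, R. Deville and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. \emph{J. Optim. Theory Appl.} 182 (2019), 81--109.
\bibitem{DV} M. Dodangeh and L. N. Vicente. Worst case complexity of direct search under convexity. \emph{Math. Program.} 155 (2016), 307--332.
\bibitem{Hun} H. S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.} 57 (2004), 35--61.
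\bibitem{KLT} T. G. Kolda, R. M. Lewis and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. \emph{SIAM Rev.} 45 (2003), 385--482.
\bibitem{LMZ} J. Larson, M. Menickelly and L. Zebiane. A feasible direction method with active-set identification for derivative-free optimization. arXiv:2610.17101, 2026.
\bibitem{LS} S. Lucidi and M. Sciandrone. A derivative-free algorithm for bound constrained optimization. \emph{Comput. Optim. Appl.} 21 (2002), 119--142.
\bibitem{LT} Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. \emph{J. Optim. Theory Appl.} 72 (1992), 7--35.
\bibitem{MP} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata} 38 (1991), 211--227.
\bibitem{OCBP} P. Ochs, Y. Chen, T. Brox and T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. \emph{SIAM J. Imaging Sci.} 7 (2014), 1388--1419.
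\bibitem{ST} E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. \emph{J. London Math. Soc.} 96 (2017), 455--481.
\end{thebibliography}

\end{document}
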